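# The Price of Rational Points in Approximate Convex Pareto Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much larger an ε-convex Pareto set must be when its points are required to have rational coordinates. In the continuous problem of Diakonikolas and Yannakakis, the input is a finite set of rational solution points, and any convex combination of them may be selected. They showed that rational points attain the optimum for two objectives, and come within a factor $d$ of it for $d$ objectives. We prove that, for minimization objectives, a loss linear in $d$ is unavoidable. For every rational $\epsilon>0$ there are instances on which every rational ε-convex Pareto set is more than $d/3-3$ times as large as the smallest real one. This limits every algorithm that outputs rational points, whatever its running time. For $d\ge14$, a factor of $d/4-1$ remains even if the coordinates may be expressed by radicals. In the other direction, we show that a rational set within a factor $\lfloor d/2\rfloor+1$ always exists. The bounds for rational points also hold for nested polytopes in dimension $d$.

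## 1 Introduction

When a decision is judged by several criteria, the person who makes it needs a short list of alternatives that shows the available trade-offs. The Pareto set is usually far too long for this purpose, so one settles for a list that matches every solution up to a factor $1+\epsilon$ in each criterion. The computation of such lists was studied in general in [PY], and the minimization of their length in [VY].

In many problems solutions can be mixed, as in linear programming or when the decision may be randomized. For this setting Diakonikolas and Yannakakis [DY] introduced the *ε-convex Pareto set*, a set of solution points whose convex combinations match every solution up to a factor $1+\epsilon$. In their continuous problem $\mathcal Q_{\rm C}$, we are given a finite set $A$ of rational points and seek a smallest such set inside the convex hull of $A$. Later work has analyzed the number of weighted-sum calls that are needed [DDY] and has developed faster constructions [HRT].

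For two objectives, [DY] solves $\mathcal Q_{\rm C}$ exactly, for explicitly given points as well as for linear programs. A necessary part of that result is that the optimal points can be written down: they are rational and have polynomial length [DY, Lemma 4.2].

For $d\ge3$ objectives, [DY, Section 6.1] notes that membership in NP is unclear, and discretizes the problem by allowing only vertices of the lower envelope. This costs a factor $d$, and for input points the factor is exact. Indeed, let $A$ consist of the $d$ points $\mathbf 1+d\epsilon\,e_j$. Their centroid alone is an ε-convex Pareto set, while no proper subset of $A$ is one. But the centroid is rational, so this example disappears under a finer discretization. It is natural to hope that a sufficiently rich supply of rational candidates would remove the factor $d$, or reduce it to an absolute constant. We show that it does not.

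The closest earlier work concerns the *nested polytope* problem, which asks for a polytope with few vertices between two given ones. A factor $d$ is lost there too, in the discretization of Mitchell and Suri [MS]. Chistikov et al. [CKMSW] found a three-dimensional instance that can be solved with five real vertices but not with five rational ones. Shitov showed that nonnegative rank depends on the field [Sh1] and proved a universality theorem [Sh2], for which Dobbins, Holmsen and Miltzow [DHM] gave a geometric proof.

These results separate $k$ points from $k+1$, and do not say how many additional rational points are required. Constant approximation gaps of algebraic origin have recently been obtained for constraint satisfaction problems over the reals [St, DHKMV]. For nested polytopes and for convex Pareto sets, we know of no published ratio that grows with the dimension. The Pareto problem is the more restrictive of the two, because its inner body must be a scaled copy of its outer body.

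The paper is organized as follows. Section 2 gives the definitions. In Section 3 we show that each point of a real solution can be replaced by $\lfloor d/2\rfloor+1$ rational points. This is an existence result, with no bound on the length of the coordinates. In Section 4 we embed a transversal problem for polytopes into $\mathcal Q_{\rm C}$, using five extra objectives and any prescribed rational $\epsilon>0$.

Section 5 contains the lower bounds. A short construction gives the ratio $d/4-1$, for $d\ge14$, against coordinates expressible by radicals. Our main construction gives $d/3-3$ against rational coordinates, and is analyzed by counting over a finite field. Thus the worst ratio between the rational and the real optimum is $\Theta(d)$. We do not determine the leading constant, which our bounds place between $1/3$ and $1/2$. In Section 6 we transfer the bounds to nested polytopes.

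## 2 Preliminaries

All objectives are to be minimized. An instance consists of a finite set $A\subseteq\mathbf Q^d$ of points with positive coordinates and a rational $\epsilon>0$. We write $\rho=1+\epsilon$. A finite set $Q\subseteq{\rm conv}(A)$ is an *ε-convex Pareto set* (ε-CP) of $A$ if for every $a\in A$ there is a point $y\in{\rm conv}(Q)$ with $y\le\rho a$ in every coordinate.

For a field $L\subseteq\mathbf R$, let ${\rm OPT}_L(A,\epsilon)$ be the minimum size of an ε-CP whose coordinates lie in $L$. The optimum of $\mathcal Q_{\rm C}$ is ${\rm OPT}_{\mathbf R}$. The results of [DY] give ${\rm OPT}_{\mathbf Q}={\rm OPT}_{\mathbf R}$ for $d=2$, and ${\rm OPT}_{\mathbf Q}\le d\cdot{\rm OPT}_{\mathbf R}$ in general. We denote by ${\rm Rad}$ the field of real numbers that are expressible by radicals, that is, that lie in a solvable Galois extension of $\mathbf Q$.

*Notation:* A subspace, cone or polytope is *rational* if it is generated by finitely many rational vectors. Intersections of rational subspaces are rational, and a nonempty intersection of rational polytopes is a rational polytope. For a vector space $V$ over $\mathbf Q$ and a field $L\supseteq\mathbf Q$, we write $V_L=V\otimes_{\mathbf Q}L$. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector.

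## 3 Rounding to Rational Points

THEOREM 3.1. *Every instance with $d$ objectives satisfies ${\rm OPT}_{\mathbf Q}\le(\lfloor d/2\rfloor+1)\cdot{\rm OPT}_{\mathbf R}$.*

We replace each point by a small simplex around it and then perturb the vertices. Half the dimension is enough because a rational target that constrains one point irrationally must involve a second such point, and the two simplices together span the space. We state the argument for cones. Its exchange step is the familiar one from the theory of independent transversals [Ra].

LEMMA 3.1. *Let $\Gamma\subseteq\mathbf R^{d+1}$ be a rational cone, and let $B$ and $P$ be finite sets of rational vectors. Suppose that $y_1,\dots,y_k\in\Gamma$ and $P\subseteq{\rm cone}(\{y_1,\dots,y_k\}\cup B)$. Then the same inclusion holds with the $y_i$ replaced by at most $rk$ rational vectors of $\Gamma$, where $r=\lfloor d/2\rfloor+1$.*

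*Proof.* Let $H_i$ be the smallest rational subspace containing $y_i$. The vector $y_i$ lies in the relative interior of a face of $\Gamma$. The span of that face is rational, so it contains $H_i$. Hence all vectors of $H_i$ that are close enough to $y_i$ belong to $\Gamma$.

Fix $p\in P$. By Carathéodory's theorem, $p$ is a strictly positive combination of linearly independent vectors $y_i$ $(i\in I)$ and $b$ $(b\in B')$, where $B'\subseteq B$. Put
$$Z=\sum_{i\in I}H_i+{\rm span}(B').$$
Let $u$ denote a choice of $r-1$ vectors $u_{i1},\dots,u_{i,r-1}\in H_i$ for every $i$. Let $Y(u)\subseteq Z$ be the span of $B'$ and of all $y_i$ and $u_{is}$ with $i\in I$. We claim that $Y(u)=Z$ for some $u$.

Choose $u$ so that $Y=Y(u)$ has maximum dimension, and call $i\in I$ *deficient* if $H_i\not\subseteq Y$. If $i$ is deficient, then no $u_{is}$ lies in the span of the remaining generators. Otherwise we could exchange it for a vector of $H_i\setminus Y$ and increase the dimension.

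Suppose that two indices $i,j$ are deficient. Then the $2r$ vectors $y_i,y_j,u_{is},u_{js}$ are linearly independent. Since $2r\ge d+1$, we get $Y=\mathbf R^{d+1}$, which contradicts deficiency.

Suppose that exactly one index $i$ is deficient. The subspace
$${\rm span}(p)+\sum_{j\in I\setminus\{i\}}H_j+{\rm span}(B')$$
is rational, contains $y_i$, and is contained in $Y$. It therefore contains $H_i$, again a contradiction. So no index is deficient, and the claim follows.

The choices $u$ with $Y(u)\neq Z$ thus form a proper algebraic subset of $\prod_iH_i^{r-1}$. As $P$ is finite, a single $u$ works for all $p\in P$. For small $\eta>0$, put
$$v_{is}=y_i+\eta u_{is}\quad(1\le s<r),\qquad v_{i0}=y_i-\eta\sum_{s=1}^{r-1}u_{is}.$$
Each $v_{is}$ has a neighborhood in $H_i$ that lies in $\Gamma$, and the average of $v_{i0},\dots,v_{i,r-1}$ is $y_i$.

Consequently each $p$ is a strictly positive combination of $B'$ and the $v_{is}$ with $i\in I$, and these vectors span $Z$. This property survives small movements of the vectors inside $Z$: select a basis among them, keep the other coefficients fixed, and solve for the coefficients of the basis. We may therefore move each $v_{is}$ to a nearby rational vector of $H_i$. ∎

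To obtain Theorem 3.1, let $\Gamma$ be generated by $\{(a,1):a\in A\}$, and take $B=\{(e_j,0):j\le d\}$ and $P=\{(\rho a,1):a\in A\}$. Apply the lemma to the vectors $(y,1)$, where $y$ ranges over an optimal ε-CP. Then scale the resulting nonzero vectors so that their last coordinate is 1.

## 4 Convex Transversals

A *transversal instance* in $\mathbf R^D$ consists of a rational polytope $C$ and nonempty rational polytopes $P_1,\dots,P_m\subseteq C$, with $m\ge1$. A *transversal* is a finite set $S\subseteq C$ whose convex hull meets every $P_e$. Let $\tau_L$ be the minimum size of a transversal with coordinates in $L$.

THEOREM 4.1. *Fix a transversal instance in $\mathbf R^D$ and a rational $\epsilon>0$. There is a constant $c_0$ such that for every $N\ge1$ there is an instance $A$ with $D+5$ objectives satisfying*
$$N\tau_L\le{\rm OPT}_L(A,\epsilon)\le N\tau_L+c_0$$
*for every field $L\subseteq\mathbf R$.*

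The instance contains $N$ copies of $C$ and one reflected copy of each $P_e$. For each pair consisting of a copy of $C$ and a polytope $P_e$, a test point checks that the two meet.

*Proof.* For $x\in\mathbf R^D$ define
$$\beta(x)=\mathbf 1+\eta\,\Big(x_1,\dots,x_D,-\sum_jx_j\Big)\in\mathbf R^{D+1}.$$
Here $\eta>0$ is rational and so small that $0<\beta(x)\le\rho\,\beta(x')$ for all $x,x'\in C\cup(-C)$.

Fix an integer $M>16\rho$. Define labels $t_i=(M^i,M^{-i})$ and linear functions $\psi_i(y)=(M^{-i}y_1+M^iy_2)/2$ on $\mathbf R^2$. Then $\psi_i(t_i)=1$, and $\psi_i(t_j)\ge M/2$ for $j\ne i$. Choose a positive rational vector $o\in\mathbf R^2$ with $\psi_i(o)\le1/2$ for all $1\le i\le\max(N,m)$.

For $1\le i\le N$ and $1\le e\le m$, define the following points of $\mathbf R^{D+1}\times\mathbf R^2\times\mathbf R^2$:
$$\begin{aligned}
g_i(x)&=(\beta(x),\ o+t_i,\ o) &&(x\in C),\\
b_e(x)&=(\beta(-x),\ o,\ o+t_e) &&(x\in P_e),\\
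p_{ie}&=(\mathbf 1,\ o+t_i/2,\ o+t_e/2).
\end{aligned}$$
The set $A$ consists of the vertices of the polytopes $g_i(C)$ and $b_e(P_e)$, together with the *test points* $p_{ie}/\rho$.

*Upper bound.* Given a transversal $S$, select all the sets $g_i(S)$ and all vertices of the polytopes $b_e(P_e)$. Let $c_0$ be the number of these vertices. By the choice of $\eta$, any point of $g_i(S)$ covers all of $g_i(C)$. If $x\in{\rm conv}(S)\cap P_e$, then $(g_i(x)+b_e(x))/2=p_{ie}$, so the test points are covered too.

*Lower bound.* Consider the affine function
$$\varphi_{ie}(y,y',y'')=\psi_i(y'-o)+\psi_e(y''-o)-1.$$
It is nondecreasing in every coordinate. It vanishes at $p_{ie}$, on $g_i(C)$ and on $b_e(P_e)$, and it is positive on all other $g_j(C)$ and $b_f(P_f)$. At a test point,
$$\varphi_{ie}(p_{jf}/\rho)>\frac{\psi_i(t_j)+\psi_e(t_f)}{2\rho}-2.$$
This value always exceeds $-2$, and it exceeds $2$ when $(j,f)\ne(i,e)$.

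Call a point of ${\rm conv}(A)$ *plain* if it lies in one of the polytopes $g_j(C)$ or $b_f(P_f)$. We claim that a point $y$ that is not plain satisfies $\varphi_{ie}(y)\le0$ for at most one pair $(i,e)$.

Fix a representation of $y$ as a convex combination of $A$. If the test points have positive total weight, then $\varphi_{ie}(y)\le0$ forces $p_{ie}/\rho$ to carry more than half of that weight. If they have weight zero, it forces all the weight onto $g_i(C)$ and $b_e(P_e)$, and both receive some because $y$ is not plain. In either case the representation determines $(i,e)$. When this pair exists, we say that $y$ is *charged* to it.

Let $Q$ be an ε-CP with coordinates in $L$. Let $S_i$ contain all $x\in C$ with $g_i(x)\in Q$. Add to $S_i$ one vertex of $P_e$ whenever a point of $Q$ is charged to $(i,e)$. The sets $S_i$ have coordinates in $L$, and $\sum_i|S_i|\le|Q|$. It remains to show that ${\rm conv}(S_i)$ meets $P_e$ when no point is charged to $(i,e)$.

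In that case $\varphi_{ie}\ge0$ on $Q$, with equality only at points of $g_i(C)\cup b_e(P_e)$. Some $y\in{\rm conv}(Q)$ satisfies $y\le p_{ie}$, and so $\varphi_{ie}(y)\le0$. Hence $y$ puts some weight $\mu$ on $Q\cap g_i(C)$ and the remaining weight on $Q\cap b_e(P_e)$.

The last four coordinates give $\mu\le1/2$ and $1-\mu\le1/2$. Therefore $y=(g_i(x)+b_e(x'))/2$ with $x\in{\rm conv}(S_i)$ and $x'\in P_e$. The first $D+1$ coordinates now give $x\le x'$ and $\sum_jx_j\ge\sum_jx'_j$. Thus $x=x'$. ∎

## 5 Lower Bounds

THEOREM 5.1. *Let $\epsilon>0$ be rational.*

*a. Let $d\ge11$ and $c<\lfloor(d-8)/3\rfloor+1/2$. There are instances with $d$ objectives and arbitrarily large ${\rm OPT}_{\mathbf R}$ for which ${\rm OPT}_{\mathbf Q}>c\cdot{\rm OPT}_{\mathbf R}$. In particular, this holds for $c=d/3-3$.*

*b. Let $d\ge14$ and $c<(\lfloor d/2\rfloor-1)/2$. There are instances with $d$ objectives and arbitrarily large ${\rm OPT}_{\mathbf R}$ for which ${\rm OPT}_{\rm Rad}>c\cdot{\rm OPT}_{\mathbf R}$. In particular, this holds for $c=d/4-1$.*

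The set ${\rm conv}(A)$ is the objective space of a linear program over a simplex. The theorem therefore also limits algorithms for multiobjective linear programming, and generic algorithms with an exact weighted-sum routine, whenever they output points of the stated kind. It does not apply to algorithms that output arbitrary algebraic numbers, or that report only the size of the optimum.

Both constructions use the following observation. Let $E=\mathbf Q(\alpha)\subseteq\mathbf R$ be a number field of degree $n$, regarded as the vector space $\mathbf Q^n$. Multiplication by $\alpha$ is a rational matrix with the real eigenvalue $\alpha$. Let $\iota\in E_{\mathbf R}$ be a corresponding eigenvector. Then $\iota$ is an eigenvector of multiplication by every $g\in E$, with eigenvalue $g$.

For $z\in\mathbf R^k$ put $\hat z=(z_1\iota,\dots,z_k\iota)\in(E^k)_{\mathbf R}$. The map $z\mapsto\hat z$ is linear and injective, and
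$$\hat v\in(Ev)_{\mathbf R}\qquad\text{for every }v\in E^k.\tag{5.1}$$
Indeed, $\hat v$ is the image of $\iota$ under the real extension of the map $u\mapsto uv$. Thus one real subspace of dimension $k$ meets all the rational subspaces $Ev$.

### 5.1 Points Expressible by Radicals.

We begin with the simpler construction. It uses the subspaces $Ev$ of $E^2$, which form the classical Desarguesian spread.

LEMMA 5.1. *For every $n\ge5$ there is a transversal instance in $\mathbf R^{2n-1}$ with $\tau_{\mathbf R}\le2$ and $\tau_{\rm Rad}\ge n+1$.*

*Proof.* Write $L={\rm Rad}$. The polynomial $f=X^n-X-1$ has Galois group $S_n$ over $\mathbf Q$ [Os]. Over a solvable Galois extension its group still contains the alternating group, so $f$ is irreducible over $L$. Let $\alpha>1$ be a real root of $f$, and let $E=\mathbf Q(\alpha)$.

For $c\in\{1,\dots,n+1\}^n$ put
$$g_c=\sum_{j=1}^n c_j\alpha^{j-1}>0,\qquad W_c=E\cdot(1,g_c)\subseteq E^2.$$
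Choose a rational linear function $h$ on $(E^2)_{\mathbf R}$ that is positive at $\hat e_1$ and $\hat e_2$. Let $C$ be a rational polytope in the hyperplane $h=1$ that contains $\hat e_1/h(\hat e_1)$ and $\hat e_2/h(\hat e_2)$. Let $P_c=C\cap(W_c)_{\mathbf R}$. By (5.1), $\hat e_1+g_c\hat e_2\in(W_c)_{\mathbf R}$, so these two points form a transversal.

Suppose that a transversal with coordinates in $L$ has at most $n$ points. It lies in an $n$-dimensional $L$-subspace $T$ of $(E^2)_L$. Consider the linear map
$$T\to E_L,\qquad(u,v)\mapsto v-g_cu.$$
Its determinant is a polynomial in $c$ of degree at most $n$. It vanishes on the grid $\{1,\dots,n+1\}^n$, so it vanishes identically.

Now regard $c_1,\dots,c_n$ as indeterminates, and let $L'=L(c_1,\dots,c_n)$. Over $L'$ the map has a nonzero kernel vector $(u,v)$, and necessarily $u\ne0$. Scale this vector so that one of its $n$ coordinates in a basis of $T$ equals 1. Let $L''\subseteq L'$ be the field generated over $L$ by the other $n-1$ coordinates.

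The polynomial $f$ is irreducible over the purely transcendental extension $L'$, and hence over $L''$. So $E_{L''}$ is a field, and it contains $v/u=g_c$. It follows that $c_1,\dots,c_n\in L''$. This is impossible, because $L''$ has transcendence degree at most $n-1$ over $L$. ∎

Part (b) follows by taking $n=\lfloor d/2\rfloor-2$, embedding the instance in $\mathbf R^{d-5}$, and letting $N$ grow in Theorem 4.1.

### 5.2 Rational Points.

In Lemma 5.1, a single pair of real points serves many constraints. We use the dimensions more efficiently by taking many real points and one constraint for each pair from two classes.

LEMMA 5.2. *For every $n\ge1$ and $\delta>0$ there is a transversal instance in $\mathbf R^{3n+3}$ with $\tau_{\mathbf Q}\ge(1-\delta)(n+\frac12)\,\tau_{\mathbf R}$.*

Part (a) follows from this lemma and Theorem 4.1, with $n=\lfloor(d-8)/3\rfloor$, small $\delta$ and large $N$. The rest of the section proves the lemma.

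#### 5.2.1 The Construction.

Fix an odd prime $\ell$ with $7(2n+1)/(\ell-1)\le\delta$, and put $q=\ell^n$. Take a monic integer polynomial of degree $n$ that is irreducible modulo $\ell$. After subtracting a multiple of $\ell$ from its constant term, we may assume that it has a real root $\alpha$. Then $\mathbf Z[\alpha]/(\ell)=\mathbf F_q$. Choose a positive $\theta\in\mathbf Z[\alpha]$ whose residue is a nonsquare, and define the real fields
$$E=\mathbf Q(\alpha),\qquad K=E(\sqrt\theta).$$

Let $\mathbf Z_{(\ell)}$ be the ring of rationals with denominator prime to $\ell$, and let $\mathcal O=\mathbf Z_{(\ell)}[\alpha,\sqrt\theta]$. This is a free $\mathbf Z_{(\ell)}$-module of rank $2n$, and $\mathcal O/(\ell)=\mathbf F_{q^2}$ is a field. Consequently every nonzero element of $K$ is a power of $\ell$ times a unit of $\mathcal O$. A bar denotes reduction modulo $\ell$. For $z=a+\sqrt\theta\,b$ with $a,b\in E^3$, we write $\pi(z)=a$ and $z^*=a-\sqrt\theta\,b$.

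Let $X$ be the set of one-dimensional subspaces of $\mathbf F_{q^2}^3$ that contain no nonzero vector of $\mathbf F_q^3$. Then
$$|X|=(q^4+q^2+1)-(q^2+q+1)=q^4-q.$$
Take two disjoint copies $X_1,X_2$ of $X$. For each $x\in X_1\cup X_2$ choose
$$z_x=a_x+\sqrt\theta\,b_x,\qquad a_x,b_x\in\mathbf Z[\alpha]^3,$$
such that $\bar z_x$ spans $x$.

We may change $a_x$ and $b_x$ by multiples of $\ell$. For a large integer multiple $\Lambda$ of $\ell$, add $\Lambda(e_1,e_2)$ to $(a_x,b_x)$ when $x\in X_1$, and add $\Lambda(-e_1,e_3)$ when $x\in X_2$. As $\Lambda\to\infty$, for $x\in X_1$ and $y\in X_2$ we have
$$z_x/\Lambda\to(1,\sqrt\theta,0),\qquad z_y/\Lambda\to(-1,0,\sqrt\theta).$$
The real planes ${\rm span}(z_x,z_y)$ and ${\rm span}(z_x^*,z_y^*)$ converge to the distinct planes with normals $(\pm\sqrt\theta,-1,1)$. These intersect in the line through $(0,1,1)$, which is spanned by the sum of the two limits above. We can therefore fix $\Lambda$ so that:

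(i) for every $x$, the vectors $a_x,b_x$ are linearly independent, and the last two coordinates of $z_x$ have a positive sum;

(ii) for all $x\in X_1$ and $y\in X_2$, the spaces ${\rm span}(z_x,z_y)$ and ${\rm span}(z_x^*,z_y^*)$ are distinct planes, whose intersection is spanned by a positive combination of $z_x$ and $z_y$.

Define
$$F_x=Ea_x+Eb_x,\qquad\Pi_{xy}=Kz_x+Kz_y,\qquad W_{xy}=\Pi_{xy}\cap E^3.$$
Over $E$, the spaces $\Pi_{xy}$ and $E^3$ have dimensions 4 and 3 inside the six-dimensional space $K^3$. Hence $W_{xy}\ne0$. Every vector of $W_{xy}$ is fixed by $*$, so it lies on the line in (ii). Thus $W_{xy}=Ep_{xy}$, where $p_{xy}\in E^3$ is a positive combination of $z_x$ and $z_y$.

We now work in $(E^3)_{\mathbf R}=\mathbf R^{3n}$. By (5.1), $\hat z_x\in(F_x)_{\mathbf R}$ and $\hat p_{xy}\in(W_{xy})_{\mathbf R}$. By (i), some linear function is positive at all the $\hat z_x$, and so some rational linear function $h$ is as well. Put $s_x=\hat z_x/h(\hat z_x)$. Let $C_x$ be a rational polytope in $(F_x)_{\mathbf R}\cap\{h=1\}$ that contains $s_x$.

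To keep the pairs apart we use the neighborliness of the moment curve [Ga]. Assign distinct integers $k_x$ to the elements of $X_1\cup X_2$, let $\nu_x=(k_x,k_x^2,k_x^3,k_x^4)$, and put
$$C={\rm conv}\bigcup_x\big(C_x\times\{\nu_x\}\big).$$
This polytope lies in $\{h=1\}\times\mathbf R^4$, which we identify with $\mathbf R^{3n+3}$ by a rational affine map.

For $x\in X_1$ and $y\in X_2$, the polynomial $(k-k_x)^2(k-k_y)^2$ defines an affine function that vanishes at $\nu_x$ and $\nu_y$ and is positive at the other labels. It exposes the face
$$C_{xy}={\rm conv}\big((C_x\times\{\nu_x\})\cup(C_y\times\{\nu_y\})\big).$$
The polytopes to be met are
$$P_{xy}=\{(s,\nu)\in C_{xy}:s\in(W_{xy})_{\mathbf R}\}\qquad(x\in X_1,\ y\in X_2).$$
The segment from $s_x$ to $s_y$ contains $\hat p_{xy}/h(\hat p_{xy})$. So the points $(s_x,\nu_x)$ form a transversal, and
$$\tau_{\mathbf R}\le2|X|.\tag{5.2}$$

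#### 5.2.2 Reduction Modulo $\ell$.

Let $S$ be a rational transversal. Put $S_x=\{s\in C_x:(s,\nu_x)\in S\}$ and $r_x=|S_x|$. Since its points are rational, $S_x\subseteq F_x$.

A point of $S$ that lies in none of the sets $C_x\times\{\nu_x\}$ belongs to at most one face $C_{xy}$. Call a pair $(x,y)\in X_1\times X_2$ *good* if $C_{xy}$ contains no such point. All but at most $|S|$ pairs are good.

Call a vector of $\mathbf F_{q^2}^3$ *simple* if it is an $\mathbf F_{q^2}$-multiple of a vector of $\mathbf F_q^3$.

LEMMA 5.3. *There are $\mathbf F_\ell$-subspaces $\bar T_x\subseteq x$, of dimension at most $r_x$, with the following property. For every good pair $(x,y)$ there are nonzero $\bar u\in\bar T_x$ and $\bar v\in\bar T_y$ such that $\bar u+\bar v$ is simple.*

*Proof.* We have $\pi(z_x)=a_x$ and $\pi(\sqrt\theta z_x)=\theta b_x$. So $\pi$ restricts to an $E$-linear isomorphism from $Kz_x$ to $F_x$. Let $T_x\subseteq Kz_x$ be the preimage of the rational span of $S_x$, and let $\bar T_x$ be the reduction of $T_x\cap\mathcal O^3$.

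The module $T_x\cap\mathcal O^3$ is free over $\mathbf Z_{(\ell)}$ of rank at most $r_x$, so $\dim\bar T_x\le r_x$. One coordinate of $z_x$ is a unit, so $Kz_x\cap\mathcal O^3=\mathcal Oz_x$ and $\bar T_x\subseteq x$.

Let $(x,y)$ be good. Since $C_{xy}$ is a face of $C$, the polytope $P_{xy}$ meets the convex hull of $(S_x\times\{\nu_x\})\cup(S_y\times\{\nu_y\})$. It does so at a combination with rational coefficients. Hence there are $u\in T_x$ and $v\in T_y$ with $\pi(u+v)\in W_{xy}$ and $h(\pi(u+v))=1$. In particular $(u,v)\ne(0,0)$.

Write $u+v=a+\sqrt\theta\,b$ with $a,b\in E^3$. Both $u+v$ and $a$ belong to the $K$-space $\Pi_{xy}$, so $b$ does too. Thus $a,b\in W_{xy}$, and $u+v\in Kp_{xy}$.

Multiply $(u,v)$ by a power of $\ell$ so that both vectors lie in $\mathcal O^3$ and their reductions are not both zero. Multiply $p_{xy}$ by a power of $\ell$ to obtain $p\in\mathcal O^3\cap E^3$ with $\bar p\ne0$. Then $u+v\in\mathcal Op$, so $\bar u+\bar v$ is simple. Neither $x$ nor $y$ contains a nonzero simple vector, so both $\bar u$ and $\bar v$ are nonzero. ∎

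#### 5.2.3 Counting.

The next estimate is the expander mixing argument [AC] for the bilinear forms graph [De]. We include its proof.

LEMMA 5.4. *For $U,U'\subseteq\mathbf F_{q^2}^3$, the number of pairs $(u,v)\in U\times U'$ with $u+v$ simple is at most*
$$\frac{2|U||U'|}{q^2}+2q^3\sqrt{|U||U'|}.$$

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbf F_{q^2}$. Put $\Phi(\xi)=\sum_{u\in U}\chi(\xi\cdot u)$ for $\xi\in\mathbf F_{q^2}^3$, and define $\Phi'$ in the same way from $U'$. For a nonzero $p\in\mathbf F_q^3$, the number of pairs with $u+v\in\mathbf F_{q^2}\,p$ equals
$$q^{-4}\sum_{\xi\cdot p=0}\Phi(\xi)\Phi'(\xi).$$
Sum this over the $q^2+q+1$ choices of $p$ up to scaling. The terms with $\xi=0$ contribute $q^{-4}(q^2+q+1)|U||U'|$.

For $\xi\ne0$, the equation $\xi\cdot p=0$ imposes at least one nontrivial $\mathbf F_q$-linear condition on $p$. So it holds for at most $q+1$ of the choices. By the Cauchy–Schwarz inequality and Parseval's identity, these terms contribute at most $q^{-4}(q+1)\,q^6\sqrt{|U||U'|}$. ∎

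*Proof of Lemma 5.2.* By (5.2), it suffices to show that $|S|\ge(1-\delta)(2n+1)|X|$. We may assume that $|S|\le(2n+1)|X|$.

Fix $r\in\{0,\dots,2n\}$. Let $U$ be the union of the sets $\bar T_x\setminus\{0\}$ over all $x\in X_1$ with $r_x\le r$. Let $U'$ be the corresponding union over all $y\in X_2$ with $r_y\le2n-r$. Then
$$|U||U'|\le|X|^2\ell^{2n}=|X|^2q^2.$$
By Lemma 5.4, at most $2|X|^2+2q^4|X|\le6|X|^2$ pairs in $U\times U'$ have a simple sum.

Each good pair $(x,y)$ with $r_x\le r$ and $r_y\le2n-r$ supplies $\ell-1$ of these pairs, namely the nonzero $\mathbf F_\ell$-multiples of the pair in Lemma 5.3. Different good pairs supply different ones, because $\bar u$ determines $x$ and $\bar v$ determines $y$. Summing over $r$, at most $6(2n+1)|X|^2/(\ell-1)$ good pairs have $r_x+r_y\le2n$.

The number of pairs that are not good is at most $|S|\le(2n+1)|X|^2/(\ell-1)$. So the fraction of all pairs with $r_x+r_y\le2n$ is at most $7(2n+1)/(\ell-1)\le\delta$. Averaging over $X_1\times X_2$ gives
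$$\frac{|S|}{|X|}\ \ge\ \frac1{|X|^2}\sum_{x\in X_1,\,y\in X_2}(r_x+r_y)\ \ge\ (1-\delta)(2n+1).\qquad∎$$

## 6 Nested Polytopes

Given two rational polytopes in $\mathbf R^d$, one inside the other, let $k_L$ be the minimum number of vertices of a polytope between them whose coordinates lie in $L$.

THEOREM 6.1. *Every such pair satisfies $k_{\mathbf Q}\le(\lfloor d/2\rfloor+1)\,k_{\mathbf R}$. For every $d\ge11$ there is a pair with $k_{\mathbf Q}>(d/3-3)\,k_{\mathbf R}$.*

*Proof.* For the upper bound, apply Lemma 3.1 to the cone over the outer polytope, with $B=\emptyset$ and with the homogenized vertices of the inner polytope as $P$.

For the lower bound, take an instance $A$ from Theorem 5.1(a) with a constant $c>d/3-3$. Let $B=\{(e_j,0):j\le d\}$, and consider the nested cones
$${\rm cone}\big(\{(\rho a,1):a\in A\}\cup B\big)\ \subseteq\ {\rm cone}\big(\{(a,1):a\in A\}\cup B\big).$$
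Intersecting them with the hyperplane where the coordinates sum to 1 gives two nested rational polytopes of dimension $d$. An ε-CP together with $B$ generates an intermediate cone, so $k_{\mathbf R}\le{\rm OPT}_{\mathbf R}+d$.

Conversely, take a rational intermediate polytope. Its vertices with last coordinate zero lie in ${\rm cone}(B)$. Every other vertex is a positive multiple of some $(y,1)$, where $y$ is rational and is dominated by a rational point of ${\rm conv}(A)$. These dominating points form an ε-CP, so $k_{\mathbf Q}\ge{\rm OPT}_{\mathbf Q}$. The claim follows when ${\rm OPT}_{\mathbf R}$ is large enough. ∎
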